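# Federated Reinforcement Learning in Nearly the Time of One Episode: Algorithm Design and Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much wall-clock time $N$ federated agents need to learn an $\epsilon$-optimal policy in an unknown Markov decision process (MDP) with horizon $H$. A method that keeps each agent's policy fixed during an episode needs the time of $\Omega(H/\log N)$ consecutive episodes, whether it is synchronous or not. We show that this barrier comes from policy lag and is not inherent to exploration. Our method, FedWave, releases agents in staggered waves and reroutes them during their episodes. For every fixed $\kappa>0$, polynomially many agents learn any tabular MDP in $\lceil(1+\kappa)H\rceil$ steps, slightly longer than one episode. Given a realizable model class, $3H$ steps suffice for every MDP of bounded coverability, including low-rank and block MDPs. We also determine the minimax global time for $S$ states, $A$ actions, step times $t_1\le\dots\le t_N$ and communication latency $\lambda\le Ht_1$. For $\epsilon\le 1/(H^2S)$, it is
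$$\widetilde\Theta\Big(H\min_{i\le N}\Big(\sum_{j\le i}\frac1{t_j}\Big)^{-1}\Big(i+\frac{H^3SA}{\epsilon^2}\Big)+H\lambda\Big).$$

## 1 Introduction

Federated reinforcement learning (FedRL) spreads data collection over many agents so that a good policy is found sooner. Lan et al. (2025) proposed to judge FedRL methods by their *global time*, the wall-clock time until training ends. Their asynchronous policy gradient method, AFedPG, never waits for slow agents, and its stated time bound is inversely proportional to the total speed of the agents. They identified *lagged policies* as the difficulty particular to RL: an agent gathers data with a policy that the server has already replaced.

A linear speedup must end at some number of agents. Work on batched exploration suggests that it ends early. With polynomially many agents, $\widetilde\Omega(H)$ successive batches of episodes are necessary (Huang et al., 2022; Barnea et al., 2026), which amounts to $\widetilde\Omega(H^2)$ environment steps. These bounds assume that an agent keeps its policy until its episode ends. Its policy may therefore lag by a full episode.

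**Challenges:** One would like to overlap the batches, so that a new group of agents is already on its way while the previous group explores. However, a policy that reaches layer $h$ is computed backward from that layer. Its first action depends on transitions that nobody has seen when an overlapping group must start. A group can be redirected on the way, but each redirection may strand most of its members, and these losses multiply. In a deterministic graph, the losses can be controlled along a spanning tree (Dereniowski et al., 2015). In an MDP, agents cannot choose their paths, and the probability of reaching a state may be spread over exponentially many of them.

*If policies may be refreshed during an episode, how quickly can a team of agents learn an unknown MDP, and how much time does policy lag cost?*

We show that roughly one episode is enough, and that a lag of $\lambda$ costs $\widetilde\Theta(H\lambda)$ time. Table 1 compares the resulting bounds.

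**Table 1.** Global time to find an $\epsilon$-optimal policy, with unit step times and no latency. A dagger means that $\epsilon$ is sufficiently small.

| Method | MDP | Agents | Global time |
|---|---|---|---|
| Barnea et al. (2026) | tabular | polynomial | $O(H^2)$ |
| Li et al. (2024), run in parallel† | tabular | any $N$ | $\widetilde O(H^2+\frac{H^4SA}{N\epsilon^2})$ |
| Any method with policies fixed per episode | tabular | any $N$ | $\Omega(H^2/\log 4N)$ |
| **FedWave** (Theorem 5.1) | tabular | polynomial | $\lceil(1+\kappa)H\rceil$ |
| **FedWave** (Theorem 5.2) | coverable | polynomial | $3H$ |
| **FedWave** (Corollary 5.5)† | tabular | any $N$ | $\widetilde\Theta(H+\frac{H^4SA}{N\epsilon^2})$, optimal |

### 1.1 Summary of Contributions

1. **A routing rule for agents in flight:** Each state-action pair receives a budget, which is passed backward through the layers by solving concave programs. The total budget never grows, and the losses from rerouting telescope along every trajectory.
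2. **Learning in nearly one episode:** Polynomially many agents learn a tabular MDP, for all reward functions at once, in $\lceil(1+\kappa)H\rceil$ steps.
3. **Function approximation:** For coverable MDPs, $3H$ steps suffice, and the number of agents does not depend on the number of states.
4. **Minimax global time:** For small $\epsilon$, we give upper and lower bounds that match up to logarithms for every number of agents and every profile of speeds.

**Notation:** We write $z=(s,a)$, $z_h=(s_h,a_h)$ and $(u)_+=\max\{u,0\}$. The vector $\mathbf 1_s$ is the unit mass at $s$, and $c$ denotes absolute constants. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide polylogarithmic factors in $H,S,A,1/\epsilon,1/\delta$. Lower bounds may also hide $\log N$.

## 2 Related Work

**Asynchronous policy gradient:** Tyurin et al. (2025) improve the time complexity of AFedPG and prove lower bounds for methods that see only stochastic gradients. They leave open lower bounds for methods that exploit the MDP itself. Their main target is a stationary point. The global guarantee of Lan et al. (2025) assumes a uniformly non-degenerate Fisher matrix and carries an approximation term. Under such assumptions, every policy in the class is already within that term of the optimum (arXiv:2612.38297). We therefore study true $\epsilon$-optimality, over all algorithms. The form of our time bound follows Tyurin and Richtárik (2023). Synchronizing only the fastest agents at a logarithmic cost is also known in stochastic optimization (Begunov and Tyurin, 2026).

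**Batched and concurrent RL:** Zhang et al. (2022), Huang et al. (2022), Li et al. (2024) and Barnea et al. (2026) explore layer by layer, using order $H$ batches or more. Amortila et al. (2024) explore layer by layer under the coverability condition of Xie et al. (2023). We borrow multiplicative estimates of frequently seen transitions from Zhang et al. (2022). Our final batch, a logarithmic design followed by pessimistic planning, follows Li et al. (2024). Our lower bounds adapt the combination lock of Barnea et al. (2026) and bandit embeddings like those of Domingues et al. (2021) to continuous time.

Updates within episodes occur in concurrent RL (Dimakopoulou and Van Roy, 2018) and in language-model training (Piché et al., 2025). We know of no earlier proof that they permit exploration of general MDPs in $\widetilde O(H)$ time.

**Collective graph exploration:** The closest earlier result is due to Dereniowski et al. (2015). They explore a graph of radius $D$ in about $(1+\kappa)D$ steps with polynomially many agents. Their agents leave in waves and split in proportion to the numbers of unexplored leaves below them in a tree. The waves, and the idea of a telescoping product over waves, are theirs. What is new here is the replacement for leaf counts when motion is random and the model must be learned. It uses the concave program of Eisenberg and Gale (1959).

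## 3 Problem Setup

**Markov decision process:** There are $S$ states, $A$ actions, $H$ layers and a fixed initial state $s_1$. The kernels $P_h(\cdot\mid z)$ are unknown, and the rewards $r_h(z)\in[0,1]$ are known. A trajectory is $(z_1,\dots,z_H,s_{H+1})$. A policy $\pi$ has return $J(\pi)=\mathbb E^{\pi,P}\sum_h r_h(z_h)$. It is $\epsilon$-optimal if $J(\pi)\ge J^\star-\epsilon$, where $J^\star=\max_\pi J(\pi)$ and $\epsilon\in(0,H]$.

We also use sub-stochastic kernels $Q$. Their missing mass ends the trajectory, and terms after the end count as zero. The probability of playing $z$ at layer $h$ is $d_h^{\pi,Q}(z)$, the probability of being in state $s$ is $d_h^{\pi,Q}(s)$, and the return is $J_Q(\pi)$.

**Federated agents:** Each agent has an independent copy of the MDP and plays one episode at a time. A step takes agent $i$ time $t_i$, where $t_1\le\dots\le t_N$ are known. Between steps, an agent may wait or restart from $s_1$. It cannot be placed in any other state.

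An observation completed at time $v$ can reach other agents, through the server, at time $v+\lambda$. As in Lan et al. (2025), computation at the server is not charged. The *global time* of an algorithm is the deterministic deadline at which it returns a policy.

**Definition 3.1.** (Frozen policies) An algorithm is *frozen* if each action depends only on the current episode and on what the agent knew when that episode began.

Synchronous federated policy gradient, AFedPG and all batched methods are frozen.

**Definition 3.2.** (Collection time) The time needed simply to play $R>0$ episodes is
$$\mathsf T(R)=\min\Big\{T:\ \sum_{i=1}^N\Big\lfloor \frac{T}{Ht_i}\Big\rfloor\ge R\Big\}.$$

## 4 Proposed FedWave

Fix a refresh period $g$ that divides $H$. Split the layers into $M=H/g$ consecutive *blocks* of length $g$. Let $s_{[j]}=s_{(j-1)g+1}$ be the state in which a trajectory enters block $j$.

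FedWave runs $K$ global iterations. In iteration $k$, a new *wave* of $n$ agents starts from $s_1$, and every wave in progress plays its next block with the current policy $\pi_k$. Thus block $j$ is played by the wave started in iteration $k-j+1$, if there is one. At most $nM$ agents are busy at once. The case $g=H$ is frozen.

**Routing at the server:** The procedure $\mathrm{Route}(Q,x,w)$ has three inputs:

- a sub-stochastic kernel $Q$;
- planned populations $x_j(s)$ at the block entrances, with $x_1$ concentrated on $s_1$ and $x_j>0$ everywhere for $j\ge2$;
- budgets $w_h(z)>0$.

Push $x_j$ through block $j$ using $Q$ and a Markov policy $\pi$. Let $y_h^\pi(z)$ be the mass that plays $z$ at layer $h$, and let $o_{j+1}^\pi(s)$ be the mass that leaves the block in state $s$. Set $U_{M+1}=0$. For $j=M,\dots,1$, choose the policy on block $j$ to maximize
$$\sum_{h\in\text{block }j}\ \sum_z w_h(z)\log y_h^\pi(z)+\sum_s U_{j+1}(s)\log o_{j+1}^\pi(s).\tag{1}$$
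Terms with zero weight, and coordinates that vanish under every policy, are omitted. Ties are broken by a fixed rule. Denote the optimal flows by $y_h$ and $o_{j+1}$. On the support of $x_j$, set
$$U_j(s)=x_j(s)\max_{\pi'}\mathbb E^{\pi',Q}\Big[\sum_{h\in\text{block }j}\frac{w_h(z_h)}{y_h(z_h)}+\frac{U_{j+1}(s_{[j+1]})}{o_{j+1}(s_{[j+1]})}\ \Big|\ s_{[j]}=s\Big].\tag{2}$$
The procedure returns the policy and its flows $y,o$.

One can read $U_j(s)$ as the budget that later layers spend on agents now in state $s$. Note that $o_{j+1}$ and $x_{j+1}$ describe different waves. The first is about to arrive where the second now stands.

**Algorithm 1** (FedWave: Server, tabular case).

*Require:* $g,n,K$, an accuracy $\alpha\le\frac1{6H}$ and a confidence level $\delta$. Put $\ell=\log(4KHS^2A/\delta)$ and $m=\lceil3\ell/\alpha^2\rceil$.

Set $Q_1=0$, $x_{1,k}=n\mathbf 1_{s_1}$ for all $k$, and $x_{j,1}\equiv1$ for $j\ge2$. For $k=1,\dots,K$:

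1. Compute $(\pi_k,y_{\cdot,k},o_{\cdot,k})=\mathrm{Route}(Q_k,x_{\cdot,k},w\equiv1)$.
2. Start a new wave, send $\pi_k$ to all waves, and receive their transitions.
3. Copy $Q_k$ to $Q_{k+1}$. A transition $(h,z,s')$ becomes *known* when it is seen for the $m$-th time. If this has just happened, on the $\nu$-th visit to $(h,z)$, set $Q_{h,k+1}(s'\mid z)=(1-\alpha)^2m/\nu$. Visits within a wave are counted in a fixed order.
4. For $j<M$, set $x_{j+1,k+1}(s')=1+\sum_z y_{jg,k}(z)\,Q_{jg,k+1}(s'\mid z)$.

*Ensure:* $Q_{K+1}$. If a row of some $Q_k$ sums to more than one, the run fails.

**Algorithm 2** (FedWave: Agent). Receive $\pi_k$, continue the current episode for $g$ steps under $\pi_k$, and report the transitions.

**Function approximation:** Suppose that $P$ lies in a known finite class $\mathcal P$ of transition models, and that its *coverability* satisfies
$$\max_h\sum_z\max_\pi d_h^{\pi,P}(z)\le C$$
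for a known $C$. Layer 1 shows that $A\le C$. Low-rank MDPs of rank $d$ and block MDPs with $d$ latent states satisfy the condition with $C=dA$. Discard all models that violate it.

Take $g=1$ and measure populations in units of one wave. For a model $P'$, let $\rho^{P'}_{h,u}$ be the law of $z_h$ when layers $1,\dots,h$ are played with $\pi_{u-h+1},\dots,\pi_u$, regarded as fixed policies. Put $\rho^{P'}_{h,u}=0$ if $u<h$.

In iteration $k$, the server computes a maximum likelihood model $\widehat P_k\in\mathcal P$ from all earlier transitions. For parameters $\eta,\Lambda>0$, it then calls Route with
$$w_{h,k}(s,a)=w_{h,k}(s)=\tfrac1S+\max_\pi d_h^{\pi,\widehat P_k}(s),$$
$$x_{1,k}=\mathbf 1_{s_1},\qquad x_{h,k}=o_{h,k-1}+\eta\,w_{h,k}\quad(h\ge2,\ o_{h,0}=0),$$
$$Q_{h,k}(\cdot\mid s,a)=\widehat P_{h,k}(\cdot\mid s,a)\,\mathbb 1\{x_{h,k}(s)\le\Lambda\widehat G_{h,k}(s,a)\},\qquad \widehat G_{h,k}=\sum_{u<k}\rho_{h,u}^{\widehat P_k}.$$
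A pair is *trusted* when this indicator equals one. The output is $\widehat P_{K+1}$.

## 5 Convergence Analysis

**Global criterion:** The returned policy must be $\epsilon$-optimal with probability at least $1-\delta$. The *minimax global time* $T^\star$ is the infimum of the deadlines at which some algorithm achieves this, with $\delta=1/10$, on every MDP of the given size. All proofs are in Appendix B.

**Theorem 5.1.** (Nearly one episode) *Let $t_i=1$, $\lambda=0$ and $\kappa\in(0,1]$. With*
$$N=H\cdot\big(\widetilde O(H^6S^2A/\epsilon^3)\big)^{1+1/\kappa}$$
*agents, FedWave stops at time $\lceil(1+\kappa)H\rceil$. With probability at least $1-\delta$, planning in its output gives an $\epsilon$-optimal policy for every reward function.*

**Theorem 5.2.** (Function approximation) *Let $t_i=1$ and $\lambda=0$, and let $P\in\mathcal P$ have coverability at most $C$. With $N=\mathrm{poly}(C,H,1/\epsilon)\cdot\log(2|\mathcal P|/\delta)$ agents, FedWave stops at time $3H$. With probability at least $1-\delta$, the trajectory laws of every policy under $P$ and under the output model are within total variation distance $\epsilon/(2H)$. Hence planning in that model gives an $\epsilon$-optimal policy for every reward function.*

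**Theorem 5.3.** (Arbitrary agents) *For every $N$, all step times and every $\lambda\ge0$, FedWave followed by one batch of episodes returns an $\epsilon$-optimal policy with probability at least $1-\delta$, in global time*
$$\widetilde O\Big(\mathsf T\Big(\frac{H^3SA}{\epsilon^2}+\frac{H^5S^2A}{\epsilon}\Big)+H\lambda\Big).$$

**Theorem 5.4.** (Lower bounds) *Let $S\ge4$, $A\ge2$ and $\epsilon\le1/16$, and let $H\ge8$ be a multiple of $4$. Suppose that an algorithm with deadline $T$ succeeds with probability at least $9/10$ on every MDP. Then*
$$\text{(i)}\ \ T\ge c\,\mathsf T\Big(\frac{H^3SA}{\epsilon^2}\Big),\qquad\text{(ii)}\ \ T\ge(H-1)t_1+D\Big(\frac{H}{10\log 4N}-1\Big),$$
*where $D=\min\{t_1+\lambda,\,Ht_1/2\}$. For frozen algorithms, (ii) holds with $D=Ht_1/2$.*

**Corollary 5.5.** (Minimax global time) *Under the conditions of Theorem 5.4, if $\epsilon\le1/(H^2S)$ and $\lambda\le Ht_1$, then*
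$$T^\star=\widetilde\Theta\Big(H\min_{i\le N}\Big(\sum_{j\le i}\frac1{t_j}\Big)^{-1}\Big(i+\frac{H^3SA}{\epsilon^2}\Big)+H\lambda\Big).$$

**Comparison to frozen policies:** Take unit speeds and $\lambda=0$ in Corollary 5.5. The minimax time is
$$\widetilde\Theta\Big(H+\frac{H^4SA}{N\epsilon^2}\Big)\ \text{ in general},\qquad \widetilde\Theta\Big(H^2+\frac{H^4SA}{N\epsilon^2}\Big)\ \text{ for frozen algorithms}.$$
Refreshing policies in flight therefore extends the range of linear speedup by a factor of about $H$. The speedup lasts until each agent plays only polylogarithmically many episodes.

Bound (ii) also shows that the exponential dependence on $1/\kappa$ in Theorem 5.1 is necessary. For $\kappa\ge1/H$, the deadline $\lceil(1+\kappa)H\rceil$ forces $\log4N\ge1/(40\kappa)$.

## 6 Discussions

**Conclusions:** The $H$ sequential batches needed by existing exploration methods can be overlapped almost completely, even under stochastic dynamics and function approximation. In the regime of Corollary 5.5, the global time has two parts up to logarithms. One is the time needed to collect the statistically necessary episodes. The other is one communication delay per layer.

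**Limitations and future work directions:**

1. The bounds match only for $\epsilon\le1/(H^2S)$. We do not know whether the term $H^5S^2A/\epsilon$ can be removed.
2. FedWave is model-based, and agents report transitions rather than gradients. Its episodes are staggered, but the active agents synchronize after each block. A model-free or private version is open.
3. Server computation is free in our model. The tabular routing problems are concave programs of polynomial size. Theorem 5.2 is purely statistical, and its polynomial has a large degree.
4. The upper bounds apply to discounted problems after truncation at $H=\widetilde O(1/(1-\gamma))$. We do not claim that they are tight there.

## Reproducibility Statement

This paper contains no experiments. Section 3 specifies the model, and Section 4 specifies the algorithms. Lemma B.1 states the concentration inequalities that we quote.

## Appendix A: Supplementary Results

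### A.1 Collection Time and the Harmonic Average

For a positive integer $b$, we have $\lfloor bu\rfloor\ge b\lfloor u\rfloor$, and so $\mathsf T(bR)\le b\,\mathsf T(R)$. Moreover,
$$\mathsf T(R)\ \le\ H\min_{i\le N}\Big(\sum_{j\le i}\frac1{t_j}\Big)^{-1}(i+R)\ \le\ 2\,\mathsf T(R).\tag{3}$$
The first inequality follows from $\lfloor u\rfloor\ge u-1$. For the second, let $i$ be the number of agents that can finish an episode by time $T=\mathsf T(R)$. Then $\frac TH\sum_{j\le i}1/t_j\ge\max\{i,R\}$.

## Appendix B: Theoretical Proofs

### B.1 Technical Lemmas

**Lemma B.1.** (Concentration) *Let $\ell\ge1$ and $0<\alpha\le1/2$.*

*(a) (Chernoff) A sum of independent Bernoulli variables with mean $\mu$ is at least $\mu-\sqrt{2\ell\mu}\ge(1-\alpha)\mu-\ell/(2\alpha)$, with probability at least $1-e^{-\ell}$.*

*(b) (Janson, 2018) Let $\nu$ be the time of the $m$-th success in independent trials with success probability $p>0$. Then $\Pr[|\nu p/m-1|\ge\alpha]\le2e^{-m\alpha^2/3}$.*

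*(c) (Maurer and Pontil, 2009, Theorems 4 and 10, with Bernstein's inequality) Take $\nu\ge2$ i.i.d. samples in $[0,H]$ with mean $\mu$, variance $v$, sample mean $\hat\mu$ and sample variance $\hat v$. Put*
$$\mathrm{LCB}=\Big(\hat\mu-\sqrt{2\hat v\ell/\nu}-\tfrac{7H\ell}{3(\nu-1)}\Big)_+.$$
*With probability at least $1-4e^{-\ell}$, we have $0\le\mu-\mathrm{LCB}\le c\,(\sqrt{v\ell/\nu}+H\ell/\nu)$.*

**Lemma B.2.** (Scheduling) *Let $H$ be a power of two, and let $R$ be an integer with $R/(1+\log R)\ge2nH$. For some refresh period $g$, each iteration of FedWave takes time at most $\mathsf T(R)/H+\lambda$.*

*Proof.* Put $q_i=\lfloor\mathsf T(R)/(Ht_i)\rfloor$. These integers are nonincreasing and sum to at least $R$, so the first $\min\{N,R\}$ of them already sum to at least $R$. Since $\sum_{i\le R}1/i\le1+\log R$, some $i$ satisfies $iq_i\ge2nH$. Use only the fastest $i$ agents. Each of them can make $q_i$ steps in time $\mathsf T(R)/H$.

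If $q_i\le H$, let $g$ be the largest power of two not exceeding $q_i$. Then $i\ge nH/g$, so all waves can be staffed, and each agent makes $g\le q_i$ steps per iteration.

If $q_i>H$, take $g=H$ and divide the $n$ episodes of the single wave among the agents. Each plays at most $\lceil n/i\rceil\le\lceil q_i/(2H)\rceil\le q_i/H$ episodes. ∎

### B.2 Key Lemmas

**Lemma B.3.** (Budget conservation) *Let $y,o$ be the flows returned by $\mathrm{Route}(Q,x,w)$. For a layer $h$ in block $j$, define along a trajectory*
$$L_h=\frac{x_1(s_1)\,w_h(z_h)}{y_h(z_h)}\prod_{i=2}^{j}\frac{x_i(s_{[i]})}{o_i(s_{[i]})}.$$
*Then every policy $\pi'$ satisfies $\mathbb E^{\pi',Q}\sum_hL_h\le\sum_{h,z}w_h(z)$.*

*Proof.* The flows through block $j$ form a polytope, and (1) is concave on it. The uniform policy makes every attainable coordinate positive. Hence every attainable coordinate of the maximizer $y$ is positive, and so is every attainable coordinate of $o$. All denominators that occur with positive probability are therefore nonzero.

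First-order optimality gives, for every Markov policy $\pi'$,
$$\sum_{h\in\text{block }j}\sum_z w_h(z)\frac{y_h^{\pi'}(z)}{y_h(z)}+\sum_sU_{j+1}(s)\frac{o_{j+1}^{\pi'}(s)}{o_{j+1}(s)}\ \le\sum_{h\in\text{block }j}\sum_zw_h(z)+\sum_sU_{j+1}(s).$$
By dynamic programming, a single Markov policy attains the maximum in (2) for all $s$. For that policy, the left side equals $\sum_sU_j(s)$. Summing over the blocks gives $U_1(s_1)\le\sum_{h,z}w_h(z)$.

Finally, substitute (2) into itself for $j=1,\dots,M$, bounding each maximum below by the value of $\pi'$. This gives $U_1(s_1)\ge\mathbb E^{\pi',Q}\sum_hL_h$. ∎

The next two lemmas concern Algorithm 1. For $P_h(s'\mid z)>0$, put
$$\theta_h(z,s')=mS+\frac{2m}{P_h(s'\mid z)}.$$

**Lemma B.4.** (Agents follow the plan) *With probability at least $1-\delta$, the following hold throughout the run.*

*(a) Every known transition satisfies $(1-3\alpha)P_h(s'\mid z)\le Q_{h,k}(s'\mid z)\le(1-\alpha)P_h(s'\mid z)$.*

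*(b) If $y_{h,k}(z)\ge\theta_h(z,s')$, then $(h,z,s')$ is known after iteration $k$.*

*Proof.* The successive outcomes at $(h,z)$ are i.i.d. By Lemma B.1(b), for a transition of probability $p$, the ratio $m/\nu$ lies in $[p/(1+\alpha),\,p/(1-\alpha)]$ except with probability $2e^{-\ell}$. This gives (a).

Given the past, the agents at layer $h$ in iteration $k$ move independently. Apply Lemma B.1(a) to the number that arrive in each state, and to the number that make each transition. Including (a), the total failure probability is at most $4KHS^2Ae^{-\ell}=\delta$.

Let $y(s)=\sum_ay_{h,k}(s,a)$ be the planned mass in state $s$, and let $f(s)$ be the actual number of agents there. Call $\sum_s(y(s)-f(s))_+$ the *deficit* of the wave. Regard blocks $2,\dots,M$ in iteration 1 as holding waves with no agents. Every wave then starts with deficit at most $S$.

At the next layer, the planned mass in $s'$ is at most
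$$1+(1-\alpha)\sum_{s,a}y(s)\,\pi_k(a\mid s)\,P_h(s'\mid s,a),$$
and the actual number is at least
$$(1-\alpha)\sum_{s,a}f(s)\,\pi_k(a\mid s)\,P_h(s'\mid s,a)-\frac{\ell}{2\alpha}.$$
So the deficit grows by at most $S(1+\frac\ell{2\alpha})\le S\ell/\alpha$ per layer. It never exceeds $HS\ell/\alpha\le mS$.

Under the hypothesis of (b), the expected number of agents making the transition is therefore at least $(y_{h,k}(z)-mS)P_h(s'\mid z)\ge2m$. The actual number is at least $2m(1-\alpha)-\ell/(2\alpha)\ge m$. ∎

**Lemma B.5.** (Exploration by waves) *Let $K>H$ and $n\ge HS$. On the event of Lemma B.4, every policy $\pi$ makes a transition that is still unknown after iteration $K$ with probability at most*
$$\xi=12\,mHS^2A\;n^{-(1-H/K)}.$$

*Proof.* Fix the run of the algorithm, and draw a fresh trajectory from $\pi$ and $P$. Call it *bad* if it contains a transition that is unknown after iteration $K$.

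For a bad trajectory and $k\le K+1$, let $\sigma_k$ be the first layer whose transition is unknown before iteration $k$. Let $j_k$ be the block containing $\sigma_k$. Then $1=\sigma_1\le\dots\le\sigma_{K+1}\le H$. For $k\le K$, abbreviate
$$\theta_{(k)}=\theta_{\sigma_k}(z_{\sigma_k},s_{\sigma_k+1}),\qquad y_{(k)}=y_{\sigma_k,k}(z_{\sigma_k}),$$
and define
$$Z_k=\frac{n\,\theta_{(k)}}{y_{(k)}}\prod_{j=2}^{j_k}\frac{x_{j,k}(s_{[j]})}{x_{j,k+1}(s_{[j]})}.$$
Set $Z_k=0$ on trajectories that are not bad.

*Each $Z_k$ has small mean.* Let $L_{h,k}$ be the quantity of Lemma B.3 in iteration $k$. Since $Q_{k+1}\ge Q_k$, we have $x_{j,k+1}\ge o_{j,k}$. Therefore
$$Z_k\le\sum_h\mathbb 1\{\text{the first }h-1\text{ transitions are known before iteration }k\}\;L_{h,k}\;\theta_h(z_h,s_{h+1}).$$
Given the trajectory up to $z_h$, the mean of $\theta_h(z_h,s_{h+1})$ is at most $3mS$. A prefix of known transitions is at most $(1-3\alpha)^{-H}\le2$ times as likely under $P$ as under $Q_k$. Lemma B.3 now gives
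$$\mathbb E Z_k\le 3mS\cdot2\cdot HSA=6mHS^2A.\tag{4}$$

*The product of the $Z_k$ is large on every bad trajectory.* Every planned population has total mass at most $n+HS\le2n$. For $2\le j\le j_K$, let $k_j$ be the first $k$ with $j_k\ge j$. The factors belonging to block $j$ telescope, so
$$\prod_{k=1}^KZ_k=n^K\ \prod_{k=1}^K\frac{\theta_{(k)}}{y_{(k)}}\ \prod_{j=2}^{j_K}\frac{x_{j,k_j}(s_{[j]})}{x_{j,K+1}(s_{[j]})}.\tag{5}$$

Call $k$ a *hit* if $y_{(k)}>\theta_{(k)}$. Other iterations contribute at least one to the middle product. By Lemma B.4(b), a hit has $\sigma_{k+1}>\sigma_k$, so different hits occur at different layers.

Suppose that a hit $k<K$ occurs at the last layer of block $j-1$. Then $j\le j_K$ and $k_j=k+1$. Let $p$ be the probability of the transition that has just become known. Step 4 of Algorithm 1 gives
$$x_{j,k_j}(s_{[j]})\ \ge\ y_{(k)}\,p/2\ \ge\ y_{(k)}/\theta_{(k)}.$$
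Thus the numerator for block $j$ in (5) cancels the loss from this hit.

There are at most $H-M+1$ other hits: those at layers that do not end a block, and possibly $k=K$. Each contributes at least $1/(2n)$. The unused numerators in the last product are at least one. It has at most $M-1$ denominators, each at most $2n$. Hence
$$\prod_{k=1}^KZ_k\ge n^K(2n)^{-H}.$$

By the arithmetic-geometric mean inequality, $\frac1K\sum_kZ_k\ge\frac12n^{1-H/K}$ on bad trajectories. Markov's inequality and (4) finish the proof. ∎

### B.3 Proof of Theorem 5.1 (Nearly One Episode)

Take $g=1$, $K=\lceil(1+\kappa)H\rceil$, $\alpha=\epsilon/(6H^2)$ and
$$n=\big\lceil(24mH^2S^2A/\epsilon)^{1+1/\kappa}\big\rceil.$$
Then $m=O(H^4\ell/\epsilon^2)$, and the algorithm uses $nH$ agents for $K$ steps. Since $1-H/K\ge\kappa/(1+\kappa)$, Lemma B.5 gives $\xi\le\epsilon/(2H)$.

Let $Q=Q_{K+1}$. For every policy $\pi$, Lemma B.4(a) gives $d_h^{\pi,Q}\le d_h^{\pi,P}$ and
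$$\|d_h^{\pi,Q}\|_1\ge(1-3\alpha)^H(1-\xi)\ge1-\epsilon/H.$$
Thus $0\le J(\pi)-J_Q(\pi)\le\epsilon$ for all policies and all reward functions. Any maximizer of $J_Q$ is $\epsilon$-optimal. ∎

### B.4 Proof of Theorem 5.2 (Function Approximation)

Set $K=3H$ and
$$B=\frac{140\,CH^4}{\epsilon},\qquad\beta=B^{-11},\qquad\eta=\frac\beta B,\qquad\Lambda=\frac{2B}\beta.$$
In this subsection, $\ell=\log((K+1)|\mathcal P|^{K+1}/\delta)$. Take the least $n$ for which
$$\zeta:=6H\sqrt{K\ell/n}\le\beta^2/B^2.$$
Then $N=nH$ has the stated size.

Write $\rho=\rho^P$, $G_{h,k}=\sum_{u<k}\rho_{h,u}$ and $\mathrm{err}_{h,k}(z)=\|\widehat P_{h,k}(\cdot\mid z)-P_h(\cdot\mid z)\|_1$. Define $w$ and $x$ for $k=K+1$ by the same formulas as before. Note that $\sum_zw_{h,k}(z)\le2C$ and $\|x_{h,k}\|_1\le1+2CH\eta\le2$.

**Step 1: estimation.** We claim that, with probability at least $1-\delta$,
$$\sum_{h,z}G_{h,k}(z)\,\mathrm{err}_{h,k}(z)\le\zeta\qquad\text{for all }k\le K+1.\tag{6}$$
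We use the usual Hellinger analysis of maximum likelihood (see Agarwal et al., 2020). An extra union bound is needed because a wave's own data affect its later actions.

The policies are determined by $(\widehat P_1,\dots,\widehat P_K)$. Give each episode its own random seed. For each fixed sequence in $\mathcal P^K$, consider the run that uses this sequence in place of the estimates. Its episodes are independent.

Fix such a sequence, an index $k$ and a model $P'\in\mathcal P$. Consider the part of an episode of wave $u$ that is observed before iteration $k$. Let $p_u$ and $p'_u$ be its laws under $P$ and $P'$, and put $\mathsf h_u^2=1-\sum\sqrt{p_up'_u}$. The square root of the likelihood ratio of $P'$ to $P$ has mean
$$\prod_u(1-\mathsf h_u^2)^n\le\exp\Big(-n\sum_u\mathsf h_u^2\Big).$$
So if $\sum_u\mathsf h_u^2>\ell/n$, then $P'$ is at least as likely as $P$ with probability at most $e^{-\ell}$. Take a union bound over the sequence, $k$ and $P'$. The actual run is one of these runs, so $\sum_u\mathsf h_u^2\le\ell/n$ holds for $P'=\widehat P_k$.

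At each observed layer, wave $u$ contributes at most $2\|p_u-p_u'\|_1\le4\sqrt2\,\mathsf h_u$ to the left side of (6). Summing over layers and applying Cauchy–Schwarz over waves proves (6). From now on, fix a run that satisfies (6).

**Step 2: planned and true flows.** The $\ell_1$ error in an occupancy is at most the sum of the expected kernel errors at earlier layers. Summing this bound over waves gives
$$\|\widehat G_{h,k}-G_{h,k}\|_1\le\zeta.\tag{7}$$
On trusted pairs, $y_{h,k}\le\Lambda\widehat G_{h,k}$. Since $\mathrm{err}\le2$, inequalities (6) and (7) imply
$$\sum_{z\text{ trusted}}y_{h,k}(z)\,\mathrm{err}_{h,k}(z)\le3\Lambda\zeta.$$
Passing from $(h,k)$ to $(h+1,k+1)$ therefore increases $\|(y-\rho)_+\|_1$ by at most $3\Lambda\zeta+2C\eta$. This quantity is zero when $h=1$ and at most $2C\eta$ when $k=1$. Hence
$$\|(y_{h,k}-\rho_{h,k})_+\|_1\le H(3\Lambda\zeta+2C\eta)\le8CH\beta/B.\tag{8}$$

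**Step 3: typical trajectories.** Fix a policy $\pi$ and write $d_h=d_h^{\pi,P}$. Along a trajectory, let $\sigma_k$ be the first layer $h$ with $G_{h,k}(z_h)<\beta d_h(z_h)$, or $\infty$ if there is none. The sequence $\sigma_k$ is nondecreasing.

Couple the trajectories of $\pi$ under $P$ and $\widehat P_k$ step by step. They agree up to and including $z_{\sigma_k}$, and entirely if $\sigma_k=\infty$, except with probability at most
$$\sum_{h,z}d_h(z)\,\mathbb 1\{G_{h,k}(z)\ge\beta d_h(z)\}\,\mathrm{err}_{h,k}(z)\le\zeta/\beta\le1/B.\tag{9}$$

Call a trajectory *typical* if the following hold for all $h$ and $k$ for which the quantities are defined. Here $d=d_h(z_h)$.

- (a) $x_{h,k}(s_h)\le Bd$.
- (b) $\widehat G_{h,k}(z_h)\ge G_{h,k}(z_h)-\beta d/2$.
- (c) $y_{h,k}(z_h)\le\rho_{h,k}(z_h)+\beta d$.
- (d) If $h\le\sigma_k$, then $w_{h,k}(s_h)\ge d/B$.
- (e) If $h\le\sigma_k$ and $z_1,\dots,z_{h-1}$ are trusted in iteration $k$, then $L_{h,k}\le B$.

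In (e), $L_{h,k}$ is the quantity of Lemma B.3, read as infinite if a denominator vanishes.

For a distribution $\mu$, a function $f\ge0$ and $b>0$, we have $\Pr_{z\sim\mu}[f(z)>b\mu(z)]\le\|f\|_1/b$. With (7) and (8), this shows that (a), (b) and (c) fail for a fixed $(h,k)$ with probabilities at most $2C/B$, $2/B$ and $8CH/B$.

Under $\widehat P_k$, condition (d) fails with probability at most $1/B$, by the same inequality with $\mu=d_h^{\pi,\widehat P_k}\le w_{h,k}$. Under $\widehat P_k$, condition (e) fails with probability at most $2CH/B$, by Lemma B.3 and Markov's inequality. By (9), each of these two bounds increases by at most $1/B$ under $P$.

The five bounds sum to at most $17CH/B$, and there are at most $4H^2$ pairs $(h,k)$. So a trajectory is atypical with probability at most $68CH^3/B$.

**Step 4: typical trajectories have $\sigma_{K+1}=\infty$.** Suppose that a typical trajectory has $\sigma_{K+1}\le H$. For $h<\sigma_k$, conditions (a) and (b) give
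$$\widehat G_{h,k}(z_h)\ge\beta d/2\ge x_{h,k}(s_h)/\Lambda,$$
so $z_h$ is trusted. By (e), $L_{\sigma_k,k}\le B$ for all $k\le K$.

Let $k_h$ be the first $k$ with $\sigma_k\ge h$. Using $x_{h,k+1}\ge o_{h,k}$ and telescoping as in (5), we obtain
$$B^{3H}\ \ge\ \prod_{k=1}^{K}\frac{w_{\sigma_k,k}(s_{\sigma_k})}{y_{\sigma_k,k}(z_{\sigma_k})}\ \prod_{h=2}^{\sigma_K}\frac{x_{h,k_h}(s_h)}{x_{h,K+1}(s_h)}.$$
By (a) and (d), each factor of the second product is at least $\eta/B^2=\beta/B^3$, and each factor of the first is at least $B^{-2}$.

At least $2H$ iterations have $\sigma_{k+1}=\sigma_k$. In such an iteration, with $h=\sigma_k$, we have $\rho_{h,k}(z_h)\le G_{h,k+1}(z_h)<\beta d$. By (c) and (d), its factor is at least $1/(2\beta B)$. Consequently,
$$B^{3H}\ge(2\beta B)^{-2H}\,B^{-2H}\,(\beta/B^3)^H=(4\beta B^7)^{-H}=(B^4/4)^H.$$
This contradicts $B>4$.

By Steps 3 and 4, and by (9) with $k=K+1$, the total variation distance between the two trajectory laws is at most $69CH^3/B\le\epsilon/(2H)$. The returns of every policy in the two models then differ by at most $\epsilon/2$. ∎

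### B.5 Proof of Theorem 5.3 (Arbitrary Agents)

Pad $H$ to a power of two with dummy layers of reward zero. This changes only constants.

**Exploration.** Run Algorithm 1 with $\alpha=1/(6H)$, $K=\lceil H\log n\rceil$ and $n\ge66\,mH^2S^2A/\epsilon$. Since $m$ depends on $n$ only through $\log\log n$, we may take $n=\widetilde O(H^4S^2A/\epsilon)$. Since $n^{H/K}\le e$, Lemma B.5 gives $\xi\le\epsilon/(2H)$.

By Lemma B.2 with $R=\widetilde O(nH)$, this stage takes time
$$K\big(\mathsf T(R)/H+\lambda\big)=\widetilde O\big(\mathsf T(H^5S^2A/\epsilon)+H\lambda\big).$$
Fix a run in the event of Lemma B.4, and put $Q=Q_{K+1}$.

**Final batch.** Call Route with a single block, kernel $Q$, $x_1=\mathbf 1_{s_1}$ and $w\equiv1$. By Lemma B.3, the flow $y$ of the resulting policy satisfies
$$\sum_{h,z}\frac{d_h^{\pi,Q}(z)}{y_h(z)}\le HSA\qquad\text{for every }\pi,\tag{10}$$
where $0/0=0$. The true occupancy of this policy is at least $y$, because $Q\le P$.

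Play $R'$ new episodes with this policy, which takes time $\mathsf T(R')+\lambda$. Put $\ell'=\log(5HSA/\delta)$. If $R'y_h(z)\ge8\ell'$, then Lemma B.1(a) shows that $(h,z)$ receives at least $\nu_h(z)=\lceil R'y_h(z)/2\rceil$ visits, except with probability $e^{-\ell'}$. Keep the first $\nu_h(z)$ outcomes. We regard them as prefixes of independent i.i.d. lists drawn in advance, one for each $(h,z)$.

Set $V_{H+1}=0$ and
$$V_h(s)=\max_a\{r_h(s,a)+\mathrm{LCB}_h(s,a)\}.$$
Here $\mathrm{LCB}_h(z)$ is the bound of Lemma B.1(c) for the mean $P_hV_{h+1}(z)$, and it is zero if $R'y_h(z)<8\ell'$. Then $0\le V_h\le H-h+1$. Return the greedy policy $\hat\pi$.

**Analysis.** The function $V_{h+1}$ is independent of the lists at layer $h$. Let $v_h(z)$ be its variance under $P_h(\cdot\mid z)$, and put $b_h=P_hV_{h+1}-\mathrm{LCB}_h$. With probability at least $1-\delta$, all required visits occur and, for all $(h,z)$,
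$$0\le b_h(z)\le c\Big(\sqrt{\frac{v_h(z)\,\ell'}{R'y_h(z)}}+\frac{H\ell'}{R'y_h(z)}\Big).\tag{11}$$
When $R'y_h(z)<8\ell'$, the upper bound follows from $b_h\le H$.

Since $b_h\ge0$, backward induction gives $J(\hat\pi)\ge V_1(s_1)$. Also, for every $z=(s,a)$,
$$V_h(s)\ge r_h(z)+P_hV_{h+1}(z)-b_h(z).\tag{12}$$

Follow an optimal policy $\pi^\star$. Let $\sigma$ be the first layer with an unknown transition, or $H$ if there is none. The event $\{\sigma\ge h\}$ depends only on the first $h-1$ transitions, and $\Pr[\sigma\ge h,\,z_h=z]\le2d_h^{\pi^\star,Q}(z)$. Put
$$\Gamma=\mathbb E\sum_{h\le\sigma}b_h(z_h),\qquad W=\mathbb E\sum_{h\le\sigma}v_h(z_h).$$
Summing (12) up to $\sigma$ gives $V_1(s_1)\ge J^\star-H\xi-\Gamma$.

To bound $W$, let $\bar V_h=H-V_h\in[0,H]$. By (12), $P_h\bar V_{h+1}(z)\ge\bar V_h(s)-b_h(z)$. Hence
$$v_h(z)\le P_h(\bar V_{h+1}^2)(z)-\bar V_h(s)^2+2Hb_h(z).$$
Summing up to $\sigma$ gives $W\le H^2+2H\Gamma$.

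Let $\chi=2HSA\ell'/R'$. By (10), (11) and Cauchy–Schwarz, $\Gamma\le c(\sqrt{W\chi}+H\chi)$. Combining the last two inequalities yields $\Gamma=O(H\sqrt\chi+H\chi)$. So $R'=O(H^3SA\ell'/\epsilon^2)$ makes $\Gamma\le\epsilon/2$, and $\hat\pi$ is $\epsilon$-optimal. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

### B.6 Proof of Theorem 5.4 (Lower Bounds)

**Proof of (i).** Put $q=H/4$ and $\Delta=8\epsilon/q\le1/4$. The states are $s_1$, absorbing states *good* and *bad*, and $S-3$ others. A *context* is one of these other states together with a layer in $\{2q+1,\dots,3q\}$. There are $n_c=(S-3)q$ contexts.

Regardless of its actions, an agent stays in $s_1$ until it enters a uniformly random context. Layer-dependent exit probabilities realize this. In context $u$, action $a$ leads to *good* with probability $\frac12+\Delta\mathbb 1\{a=a_u^\star\}$, and otherwise to *bad*. The state *good* pays one in each of the last $q$ layers. Draw the actions $a_u^\star$ independently and uniformly.

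By time $T$, at most $R=\sum_i\lfloor2T/(Ht_i)\rfloor$ episodes complete $2q$ steps. So the expected number of visits to any one context is at most $R/n_c$.

Fix a context $u$ and the special actions of all other contexts. Let $\mathbb P_a$ be the law of the run when $a_u^\star=a$, and let $\mathbb P_0$ be its law when $u$ has no special action. Order all steps by completion time. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\,\mathbb E_0[\text{number of plays of }a\text{ in }u].$$
Let $\hat\pi(a\mid u)$ be the probability that the returned policy plays $a$ on reaching $u$. By the Pinsker and Jensen inequalities,
$$\frac1A\sum_a\mathbb E_a\,\hat\pi(a\mid u)\le\frac1A+\sqrt{\frac{2\Delta^2R}{n_cA}}.$$

Suppose that $R\le n_cA/(32\Delta^2)$. The right side is then at most $3/4$. So the variable $X=\frac1{n_c}\sum_u(1-\hat\pi(a_u^\star\mid u))\in[0,1]$ has mean at least $1/4$, and $\Pr[X>1/8]\ge1/7$. Since $J^\star-J(\hat\pi)=q\Delta X=8\epsilon X$, the algorithm fails with probability above $1/10$ on some instance.

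Therefore $R\ge cH^3SA/\epsilon^2$, that is, $2T\ge\mathsf T(cH^3SA/\epsilon^2)$. The scaling property in Appendix A.1 gives (i).

**Proof of (ii).** Use two states, *alive* (the initial state) and *dead* (absorbing). In layers $h<H/2$, every action keeps an agent alive. In each layer $h=H/2,\dots,H-1$, only one action $a_h^\star$ does so. These actions are independent and uniform. The only reward is one for being alive at layer $H$.

A *probe* is a step begun alive in a layer $H/2\le h\le H-1$. Let $F_h$ be the time of the first probe at layer $h$. We first show that $F_h$, and all layer-$h$ probes begun before $F_h+D$ together with their actions, are determined by the algorithm's randomness and the secrets $a^\star_{h'}$ with $h'<h$.

Information about the remaining secrets first appears at time $F_h+t_1$ or later, and only at agents that have probed layer $h$. Such an agent cannot begin another layer-$h$ probe before $F_h+ht_1\ge F_h+D$. Other agents cannot receive the information before $F_h+t_1+\lambda$. In a frozen algorithm, they can use it only in episodes begun at time $F_h+t_1$ or later, and these reach layer $h$ no earlier than $F_h+ht_1$. This proves the claim for both values of $D$.

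Give a layer-$h$ probe begun at time $v$ the *class* $\lfloor(v-(h-1)t_1)/D\rfloor\ge0$. Classes never decrease along an episode. Let $c_h$ be the least class at layer $h$, and let $n_h$ count the probes in that class. These probes all begin before $F_h+D$, and $1\le n_h\le N$. Put
$$Y_h=n_h(4N)^{-c_h},$$
with $Y_h=0$ if layer $h$ is never probed.

If $c_{h+1}>c_h$, then $Y_{h+1}\le Y_h/4$. If $c_{h+1}=c_h$, then $n_{h+1}$ is at most the number of correct guesses among the $n_h$ probes. By the claim, that number has conditional mean $n_h/A\le n_h/2$. Thus $\mathbb EY_{h+1}\le\frac34\mathbb EY_h$. Since $H\ge8$,
$$\mathbb EY_{H-1}\le N(3/4)^{H/2-1}\le Ne^{-H/10}.$$

Suppose that $T$ violates (ii). A probe at layer $H-1$ that finishes by time $T$ has class less than $H/(10\log4N)-1$, which forces $Y_{H-1}>4Ne^{-H/10}$. By Markov's inequality, this has probability at most $1/4$.

If no such probe finishes, then $a_{H-1}^\star$ is still uniform given the run and the other secrets. The returned policy has value above $1/2$ for at most one choice of $a_{H-1}^\star$. The overall success probability is therefore at most $1/4+1/2<9/10$. ∎

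### B.7 Proof of Corollary 5.5 and the Comparison to Frozen Policies

If $\epsilon\le1/(H^2S)$, then $H^5S^2A/\epsilon\le H^3SA/\epsilon^2$. Theorem 5.3 and (3) give the upper bound.

If $\lambda\le Ht_1$, then $\lambda/2\le D\le(H-1)t_1$. Theorem 5.4(ii) therefore gives $T^\star\ge H\lambda/(20\log4N)$. Together with Theorem 5.4(i) and (3), this gives the lower bound.

Now take unit speeds and $\lambda=0$. For frozen algorithms, Theorem 5.4(ii) gives $T\ge H^2/(20\log4N)$, and part (i) still applies. Conversely, the algorithm of Appendix B.5 with $g=H$ is frozen. It takes time
$$KH\lceil n/N\rceil+H\lceil R'/N\rceil=\widetilde O\Big(H^2+\frac{H^4SA}{N\epsilon^2}\Big).\qquad∎$$
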